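# Inverse MDP Models Can Be Uncomputably Smaller than Forward Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the inverse models $p(aa'\ldots|ss^i)$ of a finite MDP depend, at every horizon, only on an $m$-valued feature of the first and the last state. Is there then a small forward model with the same inverse models? For exogenous noise, the standard reason why inverse models are small, $m$ states suffice. We show that they also suffice under a rank condition, and that without it no computable bound holds. The counter-examples have two actions, a uniform policy, strictly positive transition probabilities, 1-step inverse probabilities in $\{\frac14,\frac12,\frac34\}$, and uniform inverse models at all longer horizons. Such inverse models can encode any system of polynomial equations in matrices of unknown size, so it is undecidable whether they come from any finite positive MDP. If some transitions are impossible, the gap even survives errors below $\frac1{12}$ in every inverse probability. With five actions and real parameters, 16 features already force arbitrarily many states.

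**Keywords:** inverse models; forward models; state abstraction; exogenous noise; undecidability; tilings.

## 1 Introduction

Take an MDP without rewards, with $k$ actions and $d$ states, run under a fixed policy. Its $i$-step inverse model $p(aa'\ldots|ss^i)$ is the posterior over the actions taken, given the first and the last state. Hutter and Hansen [HH22] study what these posteriors reveal about the forward model on a given state space. We study what they reveal about the size of the state space.

**Motivation.** One reason to use inverse models is that they can be small. If $s=(\dot s,\ddot s)$, and $\ddot s$ is independent noise which the policy ignores, then all inverse models depend on $\dot s$ only [EMK+22, HH22]. But here an equally small forward model, the one on $\dot s$, gives the same answers. The example shows that inverse models discard noise automatically. It does not show that they are a more compact description than forward models.

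The distinction matters in practice. A common procedure is to train an encoder $\phi$ together with an action predictor $\beta(\,\cdot\,|\phi(s),\phi(s^i))$, and afterwards to fit latent dynamics. If the predictor is exact at all horizons, one expects some latent dynamics of comparable size to agree with it.

**Main questions.**

> *If all inverse models of an MDP use only $m$ features, how many states does a forward model need in order to reproduce them?*

The forward model need not be a quotient of the true MDP or resemble it in any other way. Specifically:

- (i) Do $m$ states suffice?
- (ii) Does some function of $m$ and $k$ suffice?
- (iii) If the inverse probabilities come from a short fixed list, does a computable function of $m$ suffice, and can we decide whether a forward model exists?
- (iv) Does it help to match only the 1-step and 2-step models, and only approximately?

The answer to (i) is yes under a rank condition. In general the answer to all four questions is no.

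**(Un)Related work.** Hutter and Hansen observe that consistency of inverse models on a given state space is decidable, and conjecture that it is NP-hard. Our problem is theirs with an encoder placed in front of the inverse models.

For deterministic aperiodic controlled dynamics, multi-step inverse models recover a latent state that carries a forward model [LIE+22, LSZ24]. A related guarantee for empowerment is given in [BBE26]. Proposition 1 allows stochastic dynamics, using posteriors over whole action sequences.

Features learned from inverse models are also known to lose information. They can be non-Markov if only one step is used [APGK21], merge controllable states in periodic MDPs [LSZ24], or miss control-relevant variables [BBE26]. These examples concern the dynamics that the true MDP induces on the features. We know of no earlier unbounded gap that holds against *every* forward model with the right inverse models.

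Several of our tools come from elsewhere. Invariant polygons are a standard source of lower bounds in positive realization theory [BF04]. Sign patterns of nilpotent matrices of a given size are studied in [EL99]. Undecidability caused by an unknown matrix size is familiar from quantum correlations [Slo19]. Our sources of undecidability are [BW15] and [GK72].

**Contents.** Section 2 formalizes the questions. Section 3 treats the full-rank case (i). Section 4 turns inverse models into matrix equations and answers (ii). Section 5 answers (iii) by a universality theorem. Section 6 answers (iv), and Section 7 concludes.

## 2 Problem Formalization and Preliminaries

**Notation.** As in [HH22], an MDP with its policy is a family of non-negative matrices $M^a_{ss'}=\pi(a|s)p(s'|sa)$, $a\in\{0:k-1\}$, whose sum $M^+$ is stochastic. For a sequence $u$ of $i$ actions, let $M^u$ be the corresponding matrix product. The inverse model is
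$$B^u=M^u\oslash(M^+)^i,$$
where $\oslash$ is entrywise division and $0/0=\bot$ is undefined. A $+$ in place of an action denotes summation over it.

A non-negative matrix is *primitive* if some power of it is entrywise positive. We call $M$ *ergodic* if $M^+$ is primitive, and *positive* if $M^+>0$ entrywise. The all-one column vector is $\mathbf 1$.

**Tables.** A *table* $\beta$ on a set of $m$ features assigns to each horizon $i\ge1$ and each pair of features $x,y$ either $\bot$ or a distribution $(\beta^u_{xy})_u$ over action sequences of length $i$. An *encoder* is a map $\phi$ from the states *onto* the features. An ergodic MDP with an encoder *explains* $\beta$ if
$$B^u_{ss'}=\beta^u_{\phi(s)\phi(s')}\quad\text{for all $u,s,s'$ for which the left side is defined.}\tag{1}$$
In particular, it never makes a transition whose table entry is $\bot$.

**Three measures of size.** Each of the following is $\infty$ if no suitable MDP exists.

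- $d(\beta)$ is the least number of states of an MDP that explains $\beta$.
- $d_+(\beta)$ is the same minimum over positive MDPs.
- $d_\varepsilon(\beta)$ is the least number of states of an irreducible MDP with an encoder that matches $\beta$ approximately in the following sense. Whenever $B^a_{ss'}$ or $B^{a+}_{ss''}$ is defined, the corresponding entry of $\beta$ is defined and differs from it by less than $\varepsilon$.

Clearly $m\le d_\varepsilon\le d\le d_+$. For tables without $\bot$ we use $d_+$. This follows the convention of [HH22] that a transition is impossible exactly when its inverse model is undefined.

For a tensor product $M^a=\dot M^a\otimes\ddot M$ with feature $\dot s$, the factor $\dot M$ explains the table, so $d(\beta)=m$.

**Latent forward models.** Let $(M,\phi)$ explain $\beta$. Let $\psi$ be a finer encoder that has an exact forward model $W$, that is,
$$\textstyle\sum_{s':\psi(s')=y}M^a_{ss'}=W^a_{\psi(s)y}.$$
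The same identity then holds for action sequences. Summing $M^u_{ss'}=\beta^u_{\phi(s)\phi(s')}[(M^+)^i]_{ss'}$ over $\psi^{-1}(y)$ shows that $W$ explains $\beta$ too. It is positive if $M$ is. So our lower bounds apply to every method that fits inverse and latent forward models together exactly.

## 3 The Full-Rank Case

We begin with a condition on the table under which the features themselves carry a forward model.

**Proposition 1 (Conditions under which (i) is true).** *Let $(M,\phi)$ explain $\beta$. Suppose that for some feature $x$ and infinitely many $i$, the $k^i\times m$ matrix $(\beta^u_{xy})_{u,y}$ has rank $m$. Let $\mu_y$ be the stationary distribution of $M^+$ conditioned on feature $y$, and let $W^a_{yz}$ be the mass that $\mu_yM^a$ puts on feature $z$. Then*
$$\mu_yM^a=\textstyle\sum_zW^a_{yz}\,\mu_z,\tag{2}$$
*and $W$ explains $\beta$. Hence $d(\beta)=m$.*

**Proof.** Fix a state $s$ with feature $x$, and take $i$ so large that $(M^+)^i>0$. Write row $s$ of $(M^+)^i$ as $\sum_yc^i_y\mu^i_y$, where $c^i_y>0$ and $\mu^i_y$ is a distribution on $\phi^{-1}(y)$. Let $U_i$ be the span of the $\mu^i_y$.

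By (1), row $s$ of $M^u$ equals $\sum_y\beta^u_{xy}c^i_y\mu^i_y$, which lies in $U_i$. When the rank is $m$, these rows span $U_i$. Appending an action to $u$ then gives $U_iM^a\subseteq U_{i+1}$. So $\mu^i_yM^a$ is a combination of the $\mu^{i+1}_z$, and the coefficients are its masses on the features. Since $\mu^i_y\to\mu_y$, the limit along the good horizons gives (2).

Iterating (2) shows that $W^u_{yz}$ is the mass of $\mu_yM^u$ on feature $z$. By (1), this mass equals $\beta^u_{yz}[(W^+)^i]_{yz}$ whenever the last factor is non-zero. That factor is positive for all large $i$, so $W$ is ergodic. ∎

Equation (2) is the intertwining relation of [RP81]. It says that in the stationary process, the current feature contains everything that past features and actions reveal about the state.

The condition is mild. For $k\ge2$ it holds for the table of almost every $m$-state MDP. Indeed, for each $i\ge m$ some $m\times m$ minor of $(M^u_{xy})_{u,y}$ is a non-zero polynomial in $M$, as one sees by letting one action stay put and another advance along a cycle.

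## 4 Forgetful Inverse Models

We now turn to the opposite extreme. A table is *forgetful* if $\beta^u_{xy}=k^{-i}$ at all horizons $i\ge2$, so that it is specified by its 1-step part. Forgetting an action requires exact cancellation between different two-step paths, and we use this cancellation to impose equations.

To select which equations are imposed, we add a few random bits to the state. They are redrawn at every step and scramble the meaning of the actions, like the key of a one-time pad.

**Designs.** A *design* consists of:

- a finite set of *labels* and a set of *allowed* ordered pairs of labels;
- real weights $r^a_{xy}$ on the allowed pairs, for $a\in\{1:k-1\}$;
- for each such $a$, two characters $f_a,g_a$ of the key space $\{\pm1\}^b$, that is, products of subsets of the key bits.

Put $r^0\equiv1$ and $f_0=g_0=1$. A pair $(a,a')\ne(0,0)$ is *active* if $g_a=f_{a'}$.

The table of a design is forgetful. Its features are the pairs $(x,\kappa)$ of a label and a key. On allowed pairs,
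$$\beta^a_{(x,\kappa)(y,\kappa')}=\tfrac1k+\delta f_a(\kappa)\,r^a_{xy}\,g_a(\kappa')\qquad(a\ge1),\tag{3}$$
and action $0$ receives the remaining probability. Here $\delta>0$ is any constant for which these numbers are probabilities. All other 1-step entries are $\bot$.

A *solution* of a design is a primitive non-negative matrix $P$ whose indices carry labels $\chi(s)$, such that every label occurs, $P$ vanishes outside the allowed pairs, and
$$Z^aZ^{a'}=0\ \text{ for all active }(a,a'),\qquad\text{where }Z^a_{ss'}:=r^a_{\chi(s)\chi(s')}P_{ss'}.\tag{4}$$

**Lemma 2 (Forward models are solutions).** *A solution of size $d$ gives an MDP with $2^bd$ states and uniform policy that explains the table. Conversely, every $d$-state MDP that explains the table gives a solution of size $d$. Both directions preserve positivity.*

**Proof.** Let $P$ be a solution with Perron root $\lambda$ and right Perron vector $h$. As in [HH22], replace $P_{ss'}$ by $P_{ss'}h_{s'}/(\lambda h_s)$. This makes $P$ stochastic and preserves (4).

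Put $\hat Z^a=Z^a\otimes2^{-b}f_ag_a^\top$. Then $\hat Z^a\hat Z^{a'}=0$ for all $(a,a')\ne(0,0)$. For active pairs this follows from (4), and for the others from orthogonality of characters.

Define $M^a$ by multiplying the primitive stochastic matrix $\hat Z^0$ entrywise by the table entries for $a$. Then $M^+=\hat Z^0$, and $M^a-\hat Z^0/k$ is a linear combination of $\hat Z^1,\dots,\hat Z^{k-1}$. Expanding the product gives $M^u=k^{-i}(M^+)^i$ for $i\ge2$, so $M$ explains the table. The policy is uniform because $\hat Z^a\mathbf 1=\hat Z^a\hat Z^0\mathbf 1=0$ for $a\ge1$.

Conversely, let $M$ explain the table, and put $P=M^+$. Let $F_a$ and $G_a$ be the diagonal sign matrices that evaluate $f_a$ and $g_a$ on the key of each state. By (3),
$$M^a-P/k=\delta F_aZ^aG_a\quad(a\ge1),\qquad P=F_0Z^0G_0.$$
Forgetfulness gives $M^aM^{a'}=(P)^2/k^2$, and summing gives $M^aP=PM^a=(P)^2/k$. Therefore $F_aZ^aG_aF_{a'}Z^{a'}G_{a'}=0$ for all $(a,a')\ne(0,0)$. For an active pair we have $G_aF_{a'}=\mathrm{Id}$, which gives (4). ∎

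The converse used only horizons 1 and 2. Our first application answers (ii).

**Proposition 3 (Sixteen features can need arbitrarily many states).** *For every $n\ge3$ there is a forgetful table with $k=5$, $m=16$ and no $\bot$, such that $n\le d_+(\beta)\le4n+16$.*

**Proof.** Let $\omega=e^{2\pi\sqrt{-1}/3}$ and $\zeta=\cos(\pi/n)\,e^{\pi\sqrt{-1}/n}$. Define an affine map $v:\mathbb C\to\mathbb R^3$ by
$$v_x(p)=\frac{2+\operatorname{Re}(p\,\omega^x)}{2+\operatorname{Re}\omega^x},\qquad x=1,2,3.$$
It is injective, its image misses the origin, $v(1)=\mathbf 1$, and $v(p)>0$ for $|p|\le1$. Hence there is a unique real matrix $C$ with $Cv(p)=v(\zeta p)$ for all $p$. Its eigenvalues are $1,\zeta,\bar\zeta$.

Take labels $1,2,3,4$, allow all pairs, and use two key bits with
$$(f_1,g_1)=(\kappa_1,1),\qquad(f_2,g_2)=(\kappa_1,\kappa_2),\qquad(f_3,g_3)=(f_4,g_4)=(\kappa_2,\kappa_1\kappa_2).$$
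The active pairs are $(1,0)$, $(2,3)$ and $(2,4)$. For $x,y\le3$ put
$$r^1_{xy}=C_{xy},\quad r^1_{x4}=-1,\quad r^2_{xy}=1,\quad r^3_{1y}=r^4_{1y}=1,\quad r^3_{2y}=r^4_{3y}=-1,$$
and let all other weights be $0$. In terms of the label blocks $P_{xy}$, equation (4) reads
$$P_{x4}P_{4z}=\textstyle\sum_{y\le3}C_{xy}P_{xy}P_{yz}\qquad(x\le3,\ z\le4),\tag{5}$$
$$P_{x1}P_{1z}=P_{x2}P_{2z}=P_{x3}P_{3z}\qquad(x,z\le3).\tag{6}$$

*Upper bound.* Give each of the labels $1,2,3$ a single state $s$, with $p_s=1$. Give label 4 a total of $n+1$ states $j$, whose points $p_j$ are the $(n+1)$-th roots of unity. Their polygon has inradius $\cos\frac\pi{n+1}>|\zeta|$. So for every state $s$ there are strictly positive convex weights $P_{js}$ with $\sum_jP_{js}p_j=\zeta p_s$.

For $x\le3$ put $P_{xs}=v_x(p_s)$. Then $P_{xy}=1$ for $x,y\le3$, which gives (6). In column $s$, both sides of (5) equal $v_x(\zeta p_s)$. This is a positive solution of size $n+4$.

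*Lower bound.* Take any positive solution, with $N$ states of label 4. Let $\nu>0$ satisfy $\nu P_{11}=\lambda\nu$, and put $\nu_x=\nu P_{1x}$. By (6), $\nu_xP_{xy}=\lambda\nu_y$ for $x,y\le3$. Let $V$ be the positive $3\times N$ matrix with rows $\nu_xP_{x4}$. Then (5) gives
$$VP_{44}=\lambda CV,\qquad VP_{41}=\lambda^2(C\mathbf 1)\,\nu_1.$$
So the column space of $V$ is $C$-invariant and contains $C\mathbf 1=v(\zeta)$. The points $\zeta,\zeta^2,\zeta^3$ are not collinear, so $V$ has rank 3. Hence $\lambda\zeta$ is an eigenvalue of $P_{44}$. The Perron root of $P_{44}$ is $\lambda$, because $V$ maps its right Perron vector to a real eigenvector of $\lambda C$.

We now use the Dmitriev–Dynkin inequality (see [KS78]). For $N\ge3$, every eigenvalue $\sigma$ of a non-negative $N\times N$ matrix with Perron root $\lambda$ satisfies
$$\operatorname{Re}\sigma+|\operatorname{Im}\sigma|\tan(\pi/N)\le\lambda.$$
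For $\sigma=\lambda\zeta$ this says $\tan(\pi/N)\le\tan(\pi/n)$, so $N\ge n$. Lemma 2 transfers both bounds to $d_+$. ∎

## 5 Computational Complexity

Proposition 3 stores $n$ in the digits of the table entries. If the entries of a forgetful table come from a fixed finite list, there are only finitely many tables for each $m$ and $k$. Some function of $m$ and $k$ then bounds all finite values of $d_+$. We show that no computable function does.

**Matrix equations.** A *system* $\mathcal S$ has unknown real square matrices $X_0,\dots,X_n$ of a common size, with $X_0=\mathrm{Id}$. It has $L$ equations, numbered $0,\dots,L-1$, each of the form
$$X_jX_{j'}=X_l\qquad\text{or}\qquad\textstyle\sum_{j\in J}X_j=0\quad(J\ne\emptyset).$$
We require the list to include $X_0X_l=X_l$ and $X_lX_0=X_l$ for every $l$, so $n<L$. Let $\rho(\mathcal S)\in\{1,2,\dots,\infty\}$ be the least size of a solution. By naming intermediate results, any finite set of integer polynomial equations in non-commuting matrices can be put in this form without changing $\rho$.

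**Theorem 4 (Universality).** *From a system $\mathcal S$ one can compute a forgetful table with $k=2$, $m=O(L^2)$, and all 1-step entries in $\{\frac14,\frac12,\frac34\}$, such that*
$$\rho(\mathcal S)\ \le\ d_+(\beta)\ \le\ m\,(\rho(\mathcal S)+2).$$
*If $\rho(\mathcal S)$ is finite, the upper bound is witnessed by an MDP with uniform policy and all $p(s'|sa)>0$.*

**Proof.** We allow all pairs, use one key bit with $f_1=g_1=\kappa$, take $\delta=\frac14$, and choose weights $r_{xy}\in\{-1,0,1\}$. The only active pair is $(1,1)$.

A positive solution is then equivalent to a labelled real matrix $Z$ with $(Z)^2=0$ in which every entry of block $(x,y)$ has sign $r_{xy}$. To recover $P$ from $Z$, take $|Z_{ss'}|$ where this is non-zero, and $1$ elsewhere.

By Lemma 2, it suffices to construct a sign pattern $r$ with two properties:

- *Soundness:* every such $Z$ gives a solution of $\mathcal S$ of no larger size.
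- *Completeness:* a solution of size $\rho$ gives such a $Z$ with at most $\rho+2$ indices per label.

We proceed in four steps. A *block matrix on a digraph* has a block $Y_{vw}$ for each pair of vertices, which is zero unless $v\to w$ is an edge. Block sizes may depend on the vertices. The *weight* of a walk is the product of the blocks along it.

**Step 1: Equations as sums over walks.** The digraph $\Gamma_1$ has

- a stem $o_0\to o_1\to\dots\to o_L$;
- for each $j\in\{0:n\}$, a short return $o_L\to p_j\to o_0$;
- for each $j\in\{0:n\}$, a long return $o_L\to c_{j,1}\to\dots\to c_{j,L+3}\to o_0$;
- a vertex $*$ with edges $*\to*$ and $*\to o_0$.

Let $\ell=L+2$. Let $A_j$ and $C_j$ be the weights of the cycles from $o_0$ through the $j$-th short and long return. These cycles have lengths $\ell$ and $2\ell$.

A *test* is a set of walks with a common start, end and length $T$. A block matrix *passes* the test if their weights sum to zero. We use the following tests.

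- If equation $e$ is $\sum_{j\in J}X_j=0$, take the walks from $o_e$ along the stem and through $p_j$ to $o_0$, for $j\in J$.
- If equation $e$ is $X_jX_{j'}=X_l$, take two walks from $o_e$ to $o_0$. One passes through $p_j$, the whole stem, and $p_{j'}$. The other passes through the $l$-th long return.
- Finally, take two walks from $*$ to $o_0$. One goes to $o_0$ and then around the cycle through $p_0$. The other loops $\ell$ times at $*$ and then goes to $o_0$.

All tests have $T\ge3$, and their starts are distinct. For a given test, let $S_t$ be the set of vertices its walks occupy at time $t$. Then $S_1$ is the set of all out-neighbours of the start. Moreover, every walk from the start through $S_1,\dots,S_T$ belongs to the test, since no edge lets one switch between its walks after they have separated.

*Soundness of Step 1.* Suppose that $Y$ passes all tests, $Y_{**}$ is entrywise positive, and $Y_{*o_0}$ has a positive column. Multiply test $e$ on the left by the weight of the stem from $o_0$ to $o_e$. This gives $\sum_{j\in J}A_j=0$ or $A_jA_{j'}=-C_l$, respectively. In particular $A_0A_l=-C_l=A_lA_0$ for all $l$.

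The last test says
$$Y_{*o_0}A_0=-(Y_{**})^\ell\, Y_{*o_0}.$$
Let $\nu$ be the left Perron vector of $Y_{**}$, with root $\lambda$. Then $\nu Y_{*o_0}\neq0$ is a left eigenvector of $A_0$ with real eigenvalue $\alpha=-\lambda^\ell\ne0$. The left $\alpha$-eigenspace of $A_0$ is invariant under all $A_j$. On it, the maps $X_j=A_j/\alpha$ solve $\mathcal S$.

*Completeness of Step 1.* Given a solution of size $\rho$, give $*$ size 1 and all other vertices size $\rho$. Put $-X_j$ on the edges $o_L\to p_j$ and $o_L\to c_{j,1}$. Put $1$ on $*\to*$, any non-zero row vector on $*\to o_0$, and $\mathrm{Id}$ on all remaining edges. Then $A_j=C_j=-X_j$, and all tests are passed.

**Step 2: Reduction to walks of length two.** For each test, call its start $q_0$ and add new vertices $q_1,\dots,q_{T-2}$. For $1\le t\le T-2$, add the edge $q_{t-1}\to q_t$ and edges from $q_t$ to all of $S_{t+1}$. Call the resulting digraph $\Gamma_2$. It has $O(L^2)$ vertices.

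*Mark* the pairs $(q_{t-1},w)$ with $w\in S_{t+1}$ and $1\le t\le T-1$. Since the starts are distinct, the block of $(Y)^2$ at such a pair is
$$\textstyle\sum_{v\in S_t}Y_{q_{t-1}v}Y_{vw}+Y_{q_{t-1}q_t}Y_{q_tw},\tag{7}$$
with the last term absent for $t=T-1$.

Let $H_t(w)$ be the total weight of the walks from $q_0$ through $S_1,\dots,S_t$ that end in $w$. If all marked blocks vanish, induction on $t$ using (7) gives
$$H_{t+1}(w)=(-1)^t\,Y_{q_0q_1}\cdots Y_{q_{t-1}q_t}Y_{q_tw}\qquad(0\le t\le T-2).$$
The case $t=T-1$ of (7) then gives $H_T=0$, so the test is passed.

Conversely, if the test is passed, put $Y_{q_{t-1}q_t}=-\mathrm{Id}$ and $Y_{q_tw}=H_{t+1}(w)$. Then all its marked blocks vanish.

**Step 3: Making the whole square vanish.** For every square matrix $Y$,
$$Z=\begin{pmatrix}Y&\mathrm{Id}\\-(Y)^2&-Y\end{pmatrix}\quad\text{satisfies}\quad(Z)^2=0.\tag{8}$$
Let $q$ be the last new vertex of the test that starts at $*$. The digraph $\Gamma_3$ consists of $\Gamma_2$, a copy $v'$ of each of its vertices $v$, and these further edges:

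- all $v\to v'$ and all $v'\to w'$;
- $v'\to w$ whenever $(v,w)$ is unmarked and $w\ne*$;
- $q'\to*$, where we note that $(q,*)$ is unmarked.

Let $Z$ be any square-zero block matrix on $\Gamma_3$, and let $Y$ be its part on $\Gamma_2$. For a marked pair there is no edge $v'\to w$, so
$$0=[(Z)^2]_{vw}=[(Y)^2]_{vw}+Z_{vv'}Z_{v'w}=[(Y)^2]_{vw}.$$

Conversely, take the $Y$ built in Steps 1 and 2 from a solution of $\mathcal S$. The vertex $*$ can be reached only from the vertices $q_t$ of its own test. All pairs $(q_t,*)$ are marked except $(q,*)$, and $[(Y)^2]_{q*}=1$. Hence (8) is a block matrix on $\Gamma_3$. Every edge into or out of $*$ carries a non-zero block: the block on $*\to o_0$ was chosen non-zero, and the others are $\pm1$.

**Step 4: Fixing the signs.** The labels are $*$, and two labels $(v,+)$ and $(v,-)$ for every other vertex $v$ of $\Gamma_3$. Put $r_{xy}=0$ if there is no edge from the vertex of $x$ to the vertex of $y$. Otherwise put $r_{xy}=-1$ if $y$ has the form $(w,-)$, and $r_{xy}=+1$ if not.

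Take a square-zero matrix with this sign pattern, and merge each $(v,+)$ with $(v,-)$. The result is a square-zero block matrix on $\Gamma_3$. Its block at $(*,*)$ is positive, and its block at $(*,o_0)$ has a positive column. Steps 3, 2 and 1 now prove soundness.

For completeness, start from (8). Give each vertex other than $*$ two new coordinates, a source and a target. For every edge $v\to w$ that avoids $*$, put a 1 from the source of $v$ to the target of $w$. This adds a square-zero direct summand. We still call the matrix $Z$.

Next choose row vectors $\xi_v$ and column vectors $\eta_v$, with $\xi_*=\eta_*=1$, such that
$$\xi_vZ_{vw}\eta_w>0\quad\text{on every edge }v\to w.$$
For the edges at $*$, this can be arranged on the old coordinates, because their blocks are non-zero and each vector faces at most one such constraint. For all other edges, it suffices to make the source coordinate of $\xi_v$ and the target coordinate of $\eta_w$ large.

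For $v\ne*$, choose an invertible matrix $U_v$ whose rows are so close to $\xi_v$ that $U_vZ_{vw}\eta_w>0$ entrywise on all edges out of $v$. For $c>0$ put
$$\hat U_v=\begin{pmatrix}U_v\\U_v\end{pmatrix},\qquad\hat V_v=\begin{pmatrix}U_v^{-1}+c\,\eta_v\mathbf 1^\top&\ -c\,\eta_v\mathbf 1^\top\end{pmatrix},\qquad\hat U_*=\hat V_*=1.$$
Since $\hat V_v\hat U_v=\mathrm{Id}$, the matrix with blocks $\hat U_vZ_{vw}\hat V_w$ has square zero. Label the two halves of the indices of $v$ by $(v,+)$ and $(v,-)$. For large $c$ the matrix has sign pattern $r$, and it has at most $\rho+2$ indices per label. This proves completeness.

Finally, all $M^a$ obtained from Lemma 2 are entrywise positive, because $M^+>0$ and $\beta^a\ge\frac14$. ∎

**Corollary 5 ((iii) fails).** *Consider forgetful tables with two actions and 1-step entries in $\{\frac14,\frac12,\frac34\}$. It is undecidable whether $d_+(\beta)<\infty$. For every computable function $F$, some such table satisfies $F(m)<d_+(\beta)<\infty$.*

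**Proof.** Bridson and Wilton [BW15] proved that no algorithm decides whether a finitely presented group has a non-trivial finite quotient. Given a presentation, introduce matrices $G_j$ for its generators and matrices for their inverses. Impose the relations of the group, together with
$$\textstyle\sum_j(G_j-\mathrm{Id})R_j=\mathrm{Id}$$
for further unknowns $R_j$.

If there is a non-trivial finite quotient, take a non-trivial irreducible real representation of it. The sum of the images of the $G_j-\mathrm{Id}$ is a non-zero invariant subspace, hence the whole space, so suitable $R_j$ exist. Conversely, in any solution the $G_j$ generate a non-trivial linear group. Finitely generated linear groups are residually finite [Mal40], so there is a non-trivial finite quotient.

Thus $\rho(\mathcal S)<\infty$ is undecidable, and by Theorem 4 so is $d_+(\beta)<\infty$. For each fixed size, the existence of a positive solution of (4) is decidable by Tarski's theorem. A computable bound $F$ would therefore give a decision procedure. ∎

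## 6 Robustness to Noise

Theorem 4 relies on exact cancellation. We now show that when some transitions are impossible, the gap survives a constant error, even if only $B^a$ and $B^{a+}$ have to be matched. The environment is a random walk on a tiled grid-world.

**Tilings.** A *tile set* is a finite set $\mathcal T$ with rules saying which tiles may be horizontal neighbours and which may be vertical neighbours. Let $\operatorname{per}(\mathcal T)$ be the least $p+q$, with $p,q\ge1$, such that some tiling of $\mathbb Z^2$ is invariant under translation by $(p,q)$.

For given $(p,q)$, the invariant tilings are the bi-infinite walks in a computable finite graph. So their existence is decidable, and it implies the existence of a doubly periodic tiling. Hence $\operatorname{per}(\mathcal T)<\infty$ if and only if there is a doubly periodic tiling. Gurevich and Koryakov [GK72] proved that the latter is undecidable. Therefore no computable function of $|\mathcal T|$ bounds all finite values of $\operatorname{per}(\mathcal T)$.

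**Theorem 6 ((iv) fails).** *Let $\operatorname{per}(\mathcal T)<\infty$. There is a forgetful table with $k=2$, $m\le72|\mathcal T|$, and 1-step entries in $\{0,\frac13,\frac23,1,\bot\}$, which is explained by a finite ergodic MDP with uniform policy and satisfies*
$$d_{1/12}(\beta)\ge\tfrac12\operatorname{per}(\mathcal T).$$
*Hence for every computable $F$, some such table satisfies $F(m)<d_{1/12}(\beta)\le d(\beta)<\infty$.*

**Proof.** *The walk.* Wrap a doubly periodic tiling onto a torus whose side length is a multiple of 3. The possible steps are $O=(0,0)$, $E=(1,0)$ and $N=(0,1)$. A state is a position together with a *flag*, which is either *free* or announces one of the three steps.

The chain $P$ takes the announced step if there is one, and a uniformly random step otherwise. It then draws a new flag, which is free with probability $\frac12$ and announces each step with probability $\frac16$. This chain is irreducible and has self-loops, so it is primitive.

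*The design.* The label of a state consists of its tile, its position modulo 3, and its flag. We keep only the labels that occur, of which there are at most $36|\mathcal T|$. A pair of labels is allowed if all of the following hold:

- the positions differ by a step;
- the first flag is free or announces that step;
- the tiles are equal for $O$, horizontally compatible for $E$, or vertically compatible for $N$.

If the first flag is an announcement, the weight $r$ is $+1$ when the new flag is free and $-1$ otherwise. If the first flag is free, the weight is as follows.

| Step taken | New flag free | New flag $O$ or $E$ | New flag $N$ |
|---|---|---|---|
| $O$ or $E$ | $-1$ | $+1$ | $-1$ |
| $N$ | $+3$ | $-1$ | $-3$ |

Use one key bit, with $f_1=\kappa$, $g_1=1$ and $\delta=\frac16$. The only active pair is $(1,0)$, so (4) reads $Z^1P=0$.

*Routes.* The labels of two states that are two steps apart determine the two steps up to order, because the six possible displacements differ modulo 3. A *route* between the two states is a choice of the first step and of the middle flag. The first step must respect the first flag, and the middle flag must be free or announce the second step.

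Call a route *good* if its middle flag is free and, in case the first flag is free and one of the two steps is $N$, its first step is $N$. The weights of the first transition on all possible routes are as follows.

| First flag | The two steps | Good routes | Other routes |
|---|---|---|---|
| announcement | any | $+1$ | $-1$ |
| free | $OO$ or $EE$ | $-1$ | $+1$ |
| free | $O$ and $E$ | $-1,-1$ | $+1,+1$ |
| free | $NN$ | $+3$ | $-3$ |
| free | $N$ and one of $O,E$ | $+3$ | $-1,-1,-1$ |

Under $P$, all routes between two given states are equally likely, since $\frac12\cdot\frac13=\frac16$. Each row above sums to zero, so $Z^1P=0$. Lemma 2 now provides the required MDP.

*Every approximate model contains good routes.* Let $W$ be a $d$-state MDP as in the definition of $d_{1/12}$, with inverse models $B$. Let $s''$ be reachable from $s$ in two steps. We claim that it is reachable along a good route.

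By the Markov property, $B^{1+}_{ss''}$ is a convex combination of the numbers $B^1_{ss'}$ over the available middle states $s'$. In each row of the last table, the routes that are not good have weights of one sign and of absolute value at least 1. If only these were available, all the $B^1_{ss'}$ would lie on one side of $\frac12$, at distance more than $\frac16-\frac1{12}=\frac1{12}$. So would $B^{1+}_{ss''}$, contradicting $\beta^{1+}=\frac12$. This proves the claim.

Consequently, in any closed walk of $W$ of length at least 2, we may replace any one state by the middle state of a good route between its neighbours. This preserves the number of steps of each kind.

*A closed walk gives a tiling.* The encoder is onto and $W$ is irreducible. So some closed walk of length at most $2d$ passes through a state announcing $E$ and a state announcing $N$. It has $p\ge1$ steps $E$ and $q\ge1$ steps $N$, with $p+q\le2d$. Replace each of its states in turn, after which all flags are free.

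From then on, we may exchange any consecutive steps $ON$ for $NO$, or $EN$ for $NE$, keeping all flags free. Some exchange is always available, because the cyclic sequence of steps contains both $N$ and $E$. Only finitely many exchanges $ON\to NO$ can occur in a row: if we cut the cycle at an $E$, each of them moves an $N$ to the left. So by exchanging forever, we make infinitely many exchanges $EN\to NE$.

Unroll the closed walk into a monotone lattice path invariant under $(p,q)$, and write on each point the tile of its state. Steps $O$ do not change the tile, so this is well defined, and exchanges $ON\to NO$ leave it unchanged.

An exchange $EN\to NE$ moves a corner of the path, together with its translates, by $(-1,1)$. The new point receives a tile compatible with the tiles of its south and east neighbours, which both lie on the path.

The path meets each antidiagonal exactly once, and there are $p+q$ antidiagonals modulo the period. So the point on some antidiagonal moves infinitely often. Consecutive points of the path remain adjacent, so all points move infinitely often.

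Thus every point strictly north-west of the initial path receives a tile exactly once, and that tile is compatible with those to its south and east. This gives a valid $(p,q)$-invariant tiling of a half-plane. A limit of its translates is a $(p,q)$-invariant tiling of the plane. Hence $\operatorname{per}(\mathcal T)\le p+q\le2d$.

The last statement of the theorem follows because the finite values of $\operatorname{per}$ have no computable bound. ∎

## 7 Conclusion

**Summary.** Inverse models can be small for reasons other than exogenous noise. If their long-horizon tables have full rank, the features carry a forward model. Otherwise the smallest forward model can exceed every computable function of the number of features, already for two actions and a uniform policy. This holds for exact agreement among positive MDPs, and for agreement up to a constant error among ergodic MDPs.

**Open Problems.** Theorem 4 has full support but needs exact agreement, whereas Theorem 6 tolerates error but uses impossible transitions. We do not know whether the two properties can be combined. Our error is a maximum over pairs of states, and the corresponding question for average log-loss remains open. We also do not know the least $m$ for which $d_+$ can be finite but arbitrarily large, or whether this happens for a fixed $m$ with two actions.

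**Discussion.** In our examples the agent influences the next state, but an observer who sees only the two ends of a longer trajectory learns nothing about its actions. Such inverse models are very short to write down, yet the forgetting they describe places strong constraints on the dynamics.

These are worst-case constructions, and Proposition 1 shows that the gap requires a loss of rank. They nevertheless limit what can be guaranteed in general. Adding an exact latent forward model to an inverse objective can force an uncomputable increase in the size of the representation, even when the inverse models were already exact at every horizon.
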